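\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linktocpage=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\sfm}{\operatorname{sfm}}

\begin{document}

\title{Brownian motion on the simplex from one identity:\\
{\Large A short proof of Lehmann's theorem on the Aitchison diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Lehmann: the replicator equation driven by Stratonovich white noise, started in the open simplex, has a unique solution in the open simplex, and this solution is a Brownian motion for the Aitchison geometry. Existence and uniqueness are read off from the same identity, the chain rule for the scalar exponential. No existence theory for differential equations is used, and no generator or Jacobian is computed. The existence and uniqueness argument applies to any continuous semimartingale in place of the driving Brownian motion.
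\end{abstract}

\tableofcontents

\section{Introduction and outline}

Multiplying two positive probability vectors entry by entry and renormalizing is the group law behind the Aitchison geometry of compositional data. Lehmann \cite{L} showed that Brownian motion on this group is a stochastic replicator dynamic. The purpose of this note is to prove his theorem with a single calculation.

We begin with the model. A population of $n\ge2$ types is described by its vector of shares, a point of the open simplex
\begin{equation*}
\Delta:=\{p\in(0,1)^n \mid p_1+\dots+p_n=1\}.
\end{equation*}
If type $i$ has fitness $f^i$, selection acts through the replicator equation of Taylor and Jonker \cite{TJ},
\begin{equation*}
\dot p_i=p_i\Big(f^i-\sum_{j=1}^n p_jf^j\Big),\quad i=1,\dots,n.
\end{equation*}
Fudenberg and Harris \cite{FH} added random shocks to the fitness. With vanishing payoffs and shocks of unit intensity, their model is the Stratonovich equation
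\begin{equation}\label{eq:sde}
\begin{aligned}
dX^i_t&=X^i_t\Big(\circ dB^i_t-\sum_{j=1}^nX^j_t\circ dB^j_t\Big),\quad i=1,\dots,n,\\
X_0&=p\in\Delta,
\end{aligned}
\end{equation}
driven by a standard Brownian motion $B$ in $\mathbb R^n$. Lehmann calls its solution the \emph{Aitchison diffusion}. His main result \cite[Theorem 4]{L} states that \eqref{eq:sde} has a unique $\Delta$-valued solution, and that this solution is a Brownian motion on the Aitchison simplex.

Two proofs are given in \cite{L}. The first passes to It\^o form, checks Lipschitz bounds for a Picard iteration, and compares two generators. The second uses that the driving vector fields commute, integrates their joint flow, and arrives at
\begin{equation}\label{eq:formula}
X^i_t=\frac{p_ie^{B^i_t}}{\sum_{j}p_je^{B^j_t}},\quad i=1,\dots,n.
\end{equation}
This formula appears earlier in the work of Mertikopoulos and Viossat \cite[(2.18), (2.19)]{MV}. The shortest complete proof we can assemble from the literature consists of two changes of variables. For existence, one differentiates \eqref{eq:formula} by the multivariate chain rule. For uniqueness, one differentiates the log-ratios of an arbitrary solution, as Hofbauer and Imhof do in their study of invariant densities \cite{HI}. Both calculations occur, with a drift, in the proof of \cite[Theorem 11]{L}.

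Our observation is that the first of these calculations can be dropped. Every continuous semimartingale in $\Delta$ starting at $p$ can be written as $X^i=p_ie^{B^i-N^i}$, and a single identity shows that it solves \eqref{eq:sde} \emph{if and only if} $N^1=\dots=N^n$. Exactly one such process has this property, so existence and uniqueness are settled together. The idea that the constraint $\sum_iX^i=1$ determines the mean fitness term is known. Harper \cite{H} uses it to verify exponential solutions of the deterministic equation, and the underlying Stratonovich identity $\sum_iX^i\circ d\ln X^i=0$ is used by Fernholz \cite[proof of Proposition 2]{F} in portfolio theory. Our contribution is to arrange these ingredients into one equivalence which replaces both changes of variables.

Section 2 fixes notation and states the two rules of calculus that we use. The theorem is proved in Section 3. In Section 4, on which the proof does not depend, we apply the same argument to other driving signals and recover the Wong--Zakai approximation of \cite{L} with almost sure convergence.

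\section{A primer on Aitchison geometry and Stratonovich calculus}

For $z\in\mathbb R^n_{>0}$ let $\mathcal C(z):=z/\sum_jz_j$. For $p,q\in\Delta$ and $\alpha\in\mathbb R$ put
\begin{gather*}
p\oplus q:=\mathcal C(p_1q_1,\dots,p_nq_n),\qquad
\alpha\odot p:=\mathcal C(p_1^\alpha,\dots,p_n^\alpha),\\
\langle p,q\rangle_A:=\frac1{2n}\sum_{i,j=1}^n\ln\frac{p_i}{p_j}\ln\frac{q_i}{q_j}.
\end{gather*}
These are the addition, scalar multiplication and inner product of the \emph{Aitchison simplex} (cf.\ \cite{A,BGF}). We write $\ominus$ for subtraction and $\|\cdot\|_A$ for the norm. Since $\mathcal C$ ignores positive scalar factors, the \emph{softmax map} $\sfm(x):=\mathcal C(e^{x_1},\dots,e^{x_n})$ is a group homomorphism from $\mathbb R^n$ onto $\Delta$:
\begin{equation}\label{eq:hom}
\sfm(x+y)=\sfm(x)\oplus\sfm(y).
\end{equation}
The log-ratios of $\sfm(x)$ are the differences $x_i-x_j$. Expanding $(x_i-x_j)(y_i-y_j)$ therefore gives
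\begin{equation}\label{eq:inner}
\langle\sfm(x),\sfm(y)\rangle_A=x\cdot y-\frac1n\sum_ix_i\sum_jy_j,
\qquad\text{so that}\qquad \|\sfm(x)\|_A\le\|x\|.
\end{equation}

All processes live on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, $B$ is an $(\mathcal F_t)$-Brownian motion, and indistinguishable processes are identified. Recall that a smooth function of a continuous semimartingale, defined on an open set in which the process takes its values, is again a continuous semimartingale \cite[Ch.~IV, \S3]{RY}.

For real continuous semimartingales $U,V,W$, the Stratonovich differential is $U\circ dV:=U\,dV+\frac12d[U,V]$. It is bilinear, $1\circ dV=dV$, and it obeys the rules \cite[Ch.~III, \S1]{IW}
\begin{equation}\label{eq:rules}
\text{(i)}\quad U\circ(V\circ dW)=(UV)\circ dW
\qquad\text{and}\qquad
\text{(ii)}\quad de^U=e^U\circ dU.
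\end{equation}
Taking $U=1/V$ in (i) shows that a strictly positive integrand $V$ may be cancelled from both sides of an equation.

By a $\Delta$-valued solution of \eqref{eq:sde} we mean, as usual, a continuous semimartingale in $\Delta$ with $X_0=p$ which satisfies the equation in integrated form. By (i), it does not matter whether the last term is read as $X^i\circ(X^j\circ dB^j)$ or as $(X^iX^j)\circ dB^j$.

\section{The Aitchison diffusion is Brownian motion on the simplex}

Following \cite{L}, we say that $(X_t)_{t\in[0,T]}$ is a \emph{Brownian motion on} $(\Delta,\oplus)$ if it has the following properties.
\begin{enumerate}[label=A\arabic*.]
\item Whenever $0\le t_1\le\dots\le t_m\le T$, the random variables $X_{t_1}$, $X_{t_2}\ominus X_{t_1},\dots,X_{t_m}\ominus X_{t_{m-1}}$ are independent.
\item For $0\le s\le t\le T$, the distribution of $X_t\ominus X_s$ is determined by $t-s$.
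\item Almost every path of $X$ is continuous.
\end{enumerate}

\begin{thm}[Lehmann]\label{thm:main}
Let $p\in\Delta$ and $T>0$. Equation \eqref{eq:sde} has exactly one $\Delta$-valued solution on $[0,T]$, namely $X_t=p\oplus\sfm(B_t)$. This process is a Brownian motion on $(\Delta,\oplus)$.
\end{thm}

\begin{proof}
Let $X$ be any continuous semimartingale in $\Delta$ with $X_0=p$, not necessarily a solution. Define continuous semimartingales starting at zero by
\begin{equation*}
M:=\sum_{j=1}^n\int_0^{\cdot}X^j\circ dB^j
\qquad\text{and}\qquad
N^i:=B^i-\ln\frac{X^i}{p_i}.
\end{equation*}
Equation \eqref{eq:sde} is the requirement that
\begin{equation}\label{eq:want}
dX^i=X^i\circ dB^i-X^i\circ dM,\quad i=1,\dots,n.
\end{equation}
On the other hand $X^i=p_ie^{B^i-N^i}$, so by (\ref{eq:rules})(ii) it is always true that
\begin{equation}\label{eq:have}
dX^i=X^i\circ dB^i-X^i\circ dN^i,\quad i=1,\dots,n.
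\end{equation}
If \eqref{eq:want} holds, then comparing with \eqref{eq:have} and cancelling $X^i>0$ gives $N^i=M$ for every $i$. Conversely, suppose that all $N^i$ equal one process $N$. Since $\sum_iX^i=1$, summing \eqref{eq:have} over $i$ gives $0=dM-dN$, and so \eqref{eq:have} becomes \eqref{eq:want}. Hence
\begin{equation}\label{eq:iff}
X\text{ solves \eqref{eq:sde}}
\quad\iff\quad N^1=\dots=N^n
\quad\iff\quad X=p\oplus\sfm(B).
\end{equation}
The second equivalence holds because each side says that $X$ is a positive multiple of the vector $(p_ie^{B^i})_{i=1}^n$. Being a smooth function of $B$, the process $p\oplus\sfm(B)$ is itself a continuous semimartingale in $\Delta$ starting at $p$. By \eqref{eq:iff} it is a solution, and it is the only one.

For this solution, \eqref{eq:hom} gives
\begin{equation*}
X_{t_1}=p\oplus\sfm(B_{t_1})
\qquad\text{and}\qquad
X_t\ominus X_s=\sfm(B_t-B_s).
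\end{equation*}
Thus A1 and A2 follow from the independence and stationarity of the increments of $B$. Property A3 holds in the Euclidean metric because $X$ is a continuous function of $B$, and in the Aitchison metric by \eqref{eq:inner}.
\end{proof}

The solution is a function of $B$, so it is strong, and the uniqueness just proved is pathwise. Properties A1--A3 do not fix the drift or the covariance of the process. As in \cite{L}, both are the standard ones.

\begin{cor}[Standard normalization]
Let $X$ be the solution in Theorem \ref{thm:main} and let $u_1,\dots,u_{n-1}$ be an orthonormal basis of the Aitchison simplex. Then the coordinates $\langle X_t\ominus p,u_k\rangle_A$, $k=1,\dots,n-1$, are independent standard Brownian motions.
\end{cor}

\begin{proof}
Adding a constant to all entries of $x$ does not change $\sfm(x)$, so we can write $u_k=\sfm(h_k)$ with the entries of $h_k$ summing to zero. By \eqref{eq:inner}, the vectors $h_k$ are orthonormal in $\mathbb R^n$ and $\langle X_t\ominus p,u_k\rangle_A=B_t\cdot h_k$.
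\end{proof}

\section{Other driving signals and an approximation result}

In deriving \eqref{eq:iff} we used only that $B$ is a continuous semimartingale starting at zero. The same lines therefore prove

\begin{prop}[General driving signal]\label{prop:gen}
Let $p\in\Delta$ and let $W$ be a continuous semimartingale in $\mathbb R^n$ with $W_0=0$. Then \eqref{eq:sde}, with $W$ in place of $B$, has the unique $\Delta$-valued solution $p\oplus\sfm(W)$.
\end{prop}

In particular the solution depends continuously on the driving path, a phenomenon that goes back to Doss \cite{D} and Sussmann \cite{S}. As an illustration, take the coloured noise of \cite[Theorem 7]{L}, where weak convergence is stated. Fix an $\mathcal F_0$-measurable random vector $y_0$ in $\mathbb R^n$. For $\lambda>0$ let $y=y^\lambda$ be the Ornstein--Uhlenbeck process started at $y_0$ with
\begin{equation}\label{eq:ou}
\lambda^2dy_t=-y_t\,dt+\lambda\,dB_t.
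\end{equation}

\begin{cor}[Wong--Zakai approximation]
Let $p\in\Delta$, $T>0$, and let $X$ be the solution in Theorem \ref{thm:main}. For each $\lambda>0$, the equation
\begin{equation*}
\dot p_i(t)=\lambda^{-1}p_i(t)\Big(y^i_t-\sum_{j=1}^np_j(t)y^j_t\Big),\quad i=1,\dots,n,\qquad p(0)=p,
\end{equation*}
has a unique $\Delta$-valued solution $p^\lambda$ on $[0,T]$. Almost surely, $\sup_{t\le T}\|p^\lambda(t)\ominus X_t\|_A\to0$ as $\lambda\to0$.
\end{cor}

\begin{proof}
Put $W_t:=\lambda^{-1}\int_0^ty_s\,ds$. Proposition \ref{prop:gen}, applied to each of the $C^1$ paths of $W$, shows that $p^\lambda=p\oplus\sfm(W)$ is the unique solution. By \eqref{eq:hom} and \eqref{eq:inner} we have $\|p^\lambda(t)\ominus X_t\|_A\le\|W_t-B_t\|$. Integrating \eqref{eq:ou} gives $\lambda^2\dot W+W=\lambda y_0+B$, whence
\begin{equation*}
W_t=\lambda\big(1-e^{-t/\lambda^2}\big)y_0+\int_0^\infty e^{-r}B_{(t-\lambda^2r)^+}\,dr.
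\end{equation*}
Let $\rho$ be the modulus of continuity of $B$ on $[0,T]$. It is bounded and tends to zero at zero, so by dominated convergence
\begin{equation*}
\sup_{t\le T}\|W_t-B_t\|\le\lambda\|y_0\|+\int_0^\infty e^{-r}\rho(\lambda^2r)\,dr\longrightarrow0.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} J. Aitchison. \emph{The Statistical Analysis of Compositional Data}. Chapman and Hall, 1986.

\bibitem{BGF} D. Billheimer, P. Guttorp, and W. F. Fagan. Statistical interpretation of species composition. \emph{J. Amer. Statist. Assoc.}, 96:1205--1214, 2001.

\bibitem{D} H. Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e Sect. B}, 13:99--125, 1977.

\bibitem{F} R. Fernholz. A new decomposition of portfolio return. arXiv:1606.05877, 2016.

\bibitem{FH} D. Fudenberg and C. Harris. Evolutionary dynamics with aggregate shocks. \emph{J. Econom. Theory}, 57:420--441, 1992.

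\bibitem{H} M. Harper. The replicator equation as an inference dynamic. arXiv:0911.1763, 2009.

\bibitem{HI} J. Hofbauer and L. A. Imhof. Time averages, recurrence and transience in the stochastic replicator dynamics. \emph{Ann. Appl. Probab.}, 19:1347--1368, 2009.

\bibitem{IW} N. Ikeda and S. Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}. North-Holland, second edition, 1989.

\bibitem{L} T. Lehmann. Darwinian evolution as Brownian motion on the simplex: A geometric perspective on stochastic replicator dynamics. \emph{Ann. Appl. Probab.}, 33:344--375, 2023. Theorem numbers and descriptions of proofs refer to arXiv:2008.05410, August 2020.

\bibitem{MV} P. Mertikopoulos and Y. Viossat. Imitation dynamics with payoff shocks. \emph{Internat. J. Game Theory}, 45:291--320, 2016. Equation numbers refer to arXiv:1412.7842.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

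\bibitem{S} H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.}, 6:19--41, 1978.

\bibitem{TJ} P. D. Taylor and L. B. Jonker. Evolutionary stable strategies and game dynamics. \emph{Math. Biosci.}, 40:145--156, 1978.

\end{thebibliography}

\end{document}
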